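\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\pfof}[1]{\noindent{\bf Proof of #1:} }
\newcommand{\pfend}{\hfill$\Box$\medskip}

\begin{document}
\title{\Large\bf Approximation Ratio of Low Rank Representation and Its Improvement by Corrected Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low rank representation (LRR) takes noisy data as its own dictionary. Wei and Lin explained its success by viewing it as an approximation of a clean dictionary model, which minimizes the rank of the corrected data plus the $(2,1)$-norm of the noise. We determine how good this approximation is. For $n$ data vectors, the worst-case approximation ratio of LRR is $(1+o(1))\sqrt n$, and it is $\Theta(n^{1/3})$ for normalized data. We then feed the corrected data back as the dictionary. For every fixed $T$, the ratio after $T$ rounds is $\Theta(n^{1/(2T)})$. With about $\log n/\log\log n$ rounds it falls to $O(\log^2n/\log\log n)$. No number of rounds brings it below order $(\log n/\log\log n)^2$. The upper bounds need no assumption on the data.
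\end{abstract}

\section{Introduction}
Subspace segmentation asks for a partition of data vectors according to the linear subspaces near which they lie. LRR \cite{lrr1,lrr2} does this by writing the data as combinations of themselves, with a coefficient matrix of small nuclear norm. Wei and Lin \cite{wei} proved that on clean data this matrix is the shape interaction matrix of Costeira and Kanade \cite{ck}.

For noisy data, Wei and Lin argued that the dictionary ought to be the corrected data. This gives a nonconvex model, which we call the \emph{clean dictionary model}. They described LRR as an approximation of it. They also proposed Robust Shape Interaction (RSI), which relaxes the model in another way.

However, the word ``approximation'' was not quantified in \cite{wei}, and we know of no later bound. How far from optimal can the corrected data of LRR be in the clean dictionary model? And if corrected data make a better dictionary, how much is gained by running LRR again with its own output as the dictionary?

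\subsection*{Our Contributions}
We answer both questions in the worst case over $n$ data vectors.
\begin{enumerate}
\item The approximation ratio of LRR is $(1+o(1))\sqrt n$. If all data vectors have the same length, it is $\Theta(n^{1/3})$.
\item Every round with a corrected dictionary lowers the exponent. For fixed $T$, the ratio after $T$ rounds is $\Theta(n^{1/(2T)})$. For data vectors of the same length it is $n^{1/(2T+1)}$, up to a logarithmic factor. By comparison, the ratio of RSI is $\Omega(n)$ however its parameter is tuned.
\item With the best number of rounds the ratio is $(\log n)^{2+o(1)}$. The upper and lower bounds differ by one factor $\log\log n$.
\end{enumerate}

Section \ref{sec:review} recalls the models and earlier work. Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:ilrr} presents the resulting algorithm and collects our estimates. Section \ref{sec:lower} constructs the worst-case data, and Section \ref{sec:concl} concludes.

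\section{Review of LRR and the Clean Dictionary Model}\label{sec:review}
We write $'$ for the transpose and $\|\cdot\|$ for the Euclidean or spectral norm. The norms $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{2,1}$ are the nuclear norm, the Frobenius norm and the sum of the column lengths. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The columns of $X,Y,E$ are $x_j,y_j,e_j$, and $u_l$ denotes a standard basis vector. The shape interaction matrix $SIM(D)$ is the orthogonal projector onto the row space of $D$. The data matrix $X\neq0$ has at most $n$ columns, where $n\ge2$.

\subsection{The Clean Dictionary Model}
The model of \cite{wei} is
\[
\min_{Z,D,E}\ \|Z\|_*+\lambda\|E\|_{2,1},\qquad s.t.\quad D=DZ,\quad X=D+E .
\]
For fixed $D$ the unique optimal $Z$ is $SIM(D)$, whose nuclear norm is $\rank(D)$ \cite[Theorem 3.1]{wei}. So the model amounts to
\begin{equation}\label{eq:clean}
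\OPT=\min_D\ \cost(D),\qquad \cost(D)=\rank(D)+\lambda\|X-D\|_{2,1}.
\end{equation}

\subsection{LRR with a General Dictionary}
Given a dictionary $A$, consider the convex problem
\begin{equation}\label{eq:lrr}
\min_Z\ \|Z\|_*+\lambda\|X-AZ\|_{2,1}.
\end{equation}
Its corrected data are $AZ$. LRR is the case $A=X$, and the denoising step of RSI is the case $A=I$. We study the sequence
\begin{equation}\label{eq:iter}
D_0=X,\qquad Z_k\ \mbox{solves (\ref{eq:lrr}) with }A=D_{k-1},\qquad D_k=D_{k-1}Z_k ,
\end{equation}
and put $E_k=X-D_k$. Thus $D_1$ is the output of LRR. Any choice of minimizers in (\ref{eq:iter}) is called a \emph{run}. Let $R_T(n)$ be the supremum of $\cost(D_T)/\OPT$ over all $X$, $\lambda$ and runs. Let $R^=_T(n)$ be the same supremum over data whose columns have equal length. Replacing $X$ by $\lambda X$, \emph{we take $\lambda=1$ from now on}.

We need the usual optimality conditions in the following form.

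\begin{lemma}\label{lem:kkt}
There is a matrix $Y$ with $\|A'Y\|\le1$, with $\|y_j\|\le1$ for all $j$, and with $y_i=y_j$ whenever $x_i=x_j$, such that every solution $Z$ of (\ref{eq:lrr}) has the following properties. Here $E=X-AZ$, $G=A'Y$ and $M=(Z'Z)^{1/2}$.
\begin{enumerate}
\item[(a)] If $e_j\ne0$, then $y_j=e_j/\|e_j\|$.
\item[(b)] $Z=GM$ and $M=Z'G$, and at least $\rank(Z)$ singular values of $G$ equal $1$.
\item[(c)] Equal columns of $X$ correspond to equal columns of $Z$.
\end{enumerate}
\end{lemma}
\pf By convex duality, the value of (\ref{eq:lrr}) is the maximum of $\langle Y,X\rangle$ subject to $\|A'Y\|\le1$ and $\|y_j\|\le1$. Average a maximizer over the permutations of equal columns of $X$, and call the result $Y$. It is again a maximizer, so
\[
\|Z\|_*+\|E\|_{2,1}=\langle Y,X\rangle=\langle G,Z\rangle+\langle Y,E\rangle .
\]
This forces $\langle Y,E\rangle=\|E\|_{2,1}$, which gives (a), and $\langle G,Z\rangle=\|Z\|_*$. If $Z=U\Sigma V'$ is the skinny SVD, the last equality and $\|G\|\le1$ give $GV=U$ and $G'U=V$, hence (b). Finally, $Z=GZ'A'Y$ gives (c).
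\pfend

\subsection{Earlier Results}
Zhang et al.\ \cite{zhang} showed that the solutions of several clean dictionary models can be expressed through those of rank-penalized robust PCA. Their equivalences do not cover LRR with the noisy dictionary. Exact recovery is known for LRR \cite{lxy} and for the convex problem in RSI \cite{xcs}. Those theorems assume incoherent data with few outliers, and do not bound the ratio in (\ref{eq:clean}) for general data.

The closest comparison concerns noise measured by the squared Frobenius norm. Then both models have closed-form solutions that act on the singular values of $X$ \cite{favaro,vidal}, and these formulae show that LRR loses only a constant factor. We shall see that the $(2,1)$-norm behaves very differently.

The idea of iterating is not ours. For entrywise noise, Liu and Li \cite[Section 3.3]{liuli} used the output of robust PCA as a dictionary. They remarked that the step can be repeated, but did not analyze the repetition. Since round $k$ penalizes $\|D_{k-1}^+D\|_*$, the iteration is also a one-sided relative of the log-det heuristic \cite{fazel}.

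Our subject is LRR and its dictionary, not the computational complexity of (\ref{eq:clean}). Relaxations that are not self-expressive can be tighter. For example, regularized REAPER \cite{reaper,rreaper} minimizes $\tr P+\|X-PX\|_{2,1}$ over $0\preceq P\preceq I$, and rounding the eigenvalues of $P$ at $1/2$ at most doubles each term.

\section{Relationship between LRR and the Clean Dictionary Model}\label{sec:upper}
The following theorem treats LRR, which is the case $T=1$, together with all later rounds.

\begin{theorem}\label{thm:upper}
Let $T\ge1$ and $\Lambda=\log_2(4nT)$. Every run satisfies
\[
\frac{\cost(D_T)}{\OPT}\le
\begin{cases}
3\Lambda\,\big(T+n^{1/(2T+1)}\big)&\mbox{if }\OPT\ge1,\\
1+n^{1/(2T)}&\mbox{if }\OPT<1.
\end{cases}
\]
For $T=1$ the first bound can be replaced by $1+2\Lambda+n^{1/3}$. If the columns of $X$ have equal length and $\OPT<1$, the ratio is $1$.
\end{theorem}

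The proof uses two lemmas. The first finds a representation matrix of low rank data that barely amplifies a given noise matrix. The matrix $SIM(D)$ need not do this, because it can spread one large noise column over many columns. We apply the standard device of reweighting a $(2,1)$-norm into a Frobenius norm, one scale at a time.

\begin{lemma}\label{lem:rep}
Let $D$ and $N$ have the size of $X$, with $\rank(D)=r$. There is a matrix $Z$ such that
\[
DZ=D,\qquad \|Z\|_*\le r\Lambda,\qquad \|NZ\|_{2,1}\le(1+1/T)\|N\|_{2,1}.
\]
\end{lemma}
\pf Let $\nu=\|N\|_{2,1}$. If $\nu=0$, take $Z=SIM(D)$. Otherwise, let $w_j$ be the larger of $\nu/(nT)$ and the length of the $j$-th column of $N$. Then $w_j\in[\nu/(nT),\nu]$ and $\sum_jw_j\le(1+1/T)\nu$. Partition the columns into at most $1+\log_4(nT)=\Lambda/2$ classes, so that the weights in a class differ by a factor of at most $4$.

For a class $J$, let $D_J$ and $N_J$ be the corresponding column submatrices, and put
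\[
\Omega=\diag(\sqrt{w_j})_{j\in J},\qquad P=SIM(D_J\Omega^{-1}),\qquad Z_J=\Omega^{-1}P\Omega .
\]
Then $D_JZ_J=D_J$. As $\rank(Z_J)\le r$ and $\|Z_J\|\le2$, we have $\|Z_J\|_*\le2r$. By the Cauchy--Schwarz inequality,
\[
\|N_JZ_J\|_{2,1}\le\Big(\sum_{j\in J}w_j\Big)^{1/2}\|N_J\Omega^{-1}P\|_F\le\sum_{j\in J}w_j .
\]
The block diagonal matrix with blocks $Z_J$ has the required properties.
\pfend

The second lemma controls the rank.

\begin{lemma}\label{lem:rank}
Let $X=D+E$ with $\rank(D)=r$. If $p=\rank(D_T)-r$ is positive, then
\[
p^{2T+1}\le n\Big(\|E\|_{2,1}\prod_{k=1}^{T-1}\|Z_k\|_*\Big)^2 .
\]
\end{lemma}
\pf Let $Y$ be given by Lemma \ref{lem:kkt} in round $T$. As $\rank(Z_T)\ge r+p$, the matrix $G=D_{T-1}'Y$ has $\sigma_{r+p}(G)=1$. Since $D_{T-1}=(D+E)Z_1\cdots Z_{T-1}$, the matrix $G$ differs from
\[
H=Z_{T-1}'\cdots Z_1'E'Y
\]
by a matrix of rank at most $r$. So $\sigma_p(H)\ge1$ by Weyl's inequality.

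We use Horn's inequality $\prod_{i\le p}\sigma_i(B_1B_2)\le\prod_{i\le p}\sigma_i(B_1)\sigma_i(B_2)$ \cite[Section 3.3]{hj}. The geometric mean of the $p$ largest singular values of a matrix $B$ is at most $\|B\|_*/p$, and also at most $\|B\|_F/\sqrt p$. Hence
\[
1\le\Big(\prod_{i\le p}\sigma_i(H)\Big)^{1/p}\le\frac{\|Y\|_F}{\sqrt p}\cdot\frac{\|E\|_*}{p}\prod_{k=1}^{T-1}\frac{\|Z_k\|_*}{p}.
\]
It remains to use $\|Y\|_F\le\sqrt n$ and $\|E\|_*\le\|E\|_{2,1}$.
\pfend

\pfof{Theorem \ref{thm:upper}} Let $D$ solve (\ref{eq:clean}). Put $E=X-D$, $r=\rank(D)$ and $t=\|E\|_{2,1}$, so that $\OPT=r+t$. Write $z_k=\|Z_k\|_*$, $b_k=\|E_k\|_{2,1}$ and $p=\rank(D_T)-r$.

The dictionary of round $k$ is $D+N$ with $N=E-E_{k-1}$. For the matrix $Z$ of Lemma \ref{lem:rep} we have $X-D_{k-1}Z=E-NZ$. Comparing $Z_k$ with $Z$ and using $\Lambda\ge3$, we get
\[
z_k+b_k\le r\Lambda+t+(1+1/T)(t+b_{k-1})\le\Lambda\OPT+(1+1/T)b_{k-1}.
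\]
So $s_k=z_1+\cdots+z_k+b_k$ satisfies $s_0=0$ and $s_k\le\Lambda\OPT+(1+1/T)s_{k-1}$. Therefore
\begin{equation}\label{eq:sum}
z_1+\cdots+z_T+b_T\le T\big((1+1/T)^T-1\big)\Lambda\OPT\le2T\Lambda\OPT .
\end{equation}

Suppose $\OPT\ge1$. By (\ref{eq:sum}) and the inequality of arithmetic and geometric means, $tz_1\cdots z_{T-1}\le(3\Lambda\OPT)^T$. Lemma \ref{lem:rank} then gives $p\le3\Lambda n^{1/(2T+1)}\OPT$. Since $\cost(D_T)=r+p+b_T$, the first bound follows. For $T=1$ the lemma gives $p\le(nt^2)^{1/3}\le n^{1/3}\OPT$, which yields the refinement.

Suppose $\OPT<1$. Then $r=0$ and $\OPT=t=\|X\|_{2,1}$. Comparing $Z_k$ with $0$ gives $z_k+b_k\le t$. If $p\ge1$, Lemma \ref{lem:rank} gives $1\le p^{2T+1}\le nt^{2T}$. Thus $t\ge n^{-1/(2T)}$, and
\[
p/t\le(n/t)^{1/(2T+1)}\le n^{1/(2T)} .
\]
This proves the second bound. If moreover the columns have equal length, then in round one $\|X'Y\|\le\|X\|_F\|Y\|_F\le t<1$. So $Z_1=0$ by Lemma \ref{lem:kkt}(b), and $\cost(D_T)=\cost(0)=\OPT$.
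\pfend

\subsection*{Understanding the Effect of a Corrected Dictionary}
The noise term of LRR is always within a logarithmic factor of $\OPT$, by (\ref{eq:sum}). The large loss is in the rank. One moderately large noise vector in the dictionary can represent many tiny noise vectors at almost no cost in nuclear norm, so its direction survives in the corrected data.

Each further round multiplies the noise by another matrix of small nuclear norm. This makes its singular values decay faster, which is the content of Lemma \ref{lem:rank}. Meanwhile the noise term grows essentially additively. The best number of rounds balances these two effects.

\section{Iterated LRR: an Improvement by Corrected Dictionaries}\label{sec:ilrr}
The bounds above suggest Algorithm \ref{alg}. Each round is an LRR problem with a general dictionary, for which the solver of \cite{lrr2} can be used. Our analysis assumes that the rounds are solved exactly.

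\begin{algorithm}[h]
\caption{Iterated LRR}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} data matrix $X$ with $n\ge3$ columns, parameter $\lambda>0$.
\STATE {\bfseries Initialize:} $D_0=X$, $T=\lceil\ln n/\ln\ln n\rceil$.
\FOR{$k=1,\dots,T$}
\STATE Find $Z_k\in\arg\min_Z\|Z\|_*+\lambda\|X-D_{k-1}Z\|_{2,1}$, and set $D_k=D_{k-1}Z_k$.
\ENDFOR
\STATE {\bfseries Output:} the corrected data $D_T$, and $SIM(D_T)$ for spectral clustering.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] For LRR, $R_1(n)=(1+o(1))\sqrt n$ and $R_1^=(n)=\Theta(n^{1/3})$.
\item[(b)] For every fixed $T$,
\[
\Big(\frac1T-o(1)\Big)n^{\frac1{2T}}\le R_T(n)\le(1+o(1))\,n^{\frac1{2T}} ,
\]
and $R^=_T(n)$ is $\Omega(n^{1/(2T+1)})$ and $O(n^{1/(2T+1)}\log n)$.
\item[(c)] There are absolute constants $c_1,c_2>0$ such that
\[
c_1\Big(\frac{\log n}{\log\log n}\Big)^2\le\inf_{T\ge1}R_T(n)\le c_2\,\frac{\log^2n}{\log\log n}.
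\]
Algorithm \ref{alg} achieves the upper bound.
\end{enumerate}
\end{theorem}
\pf The upper bounds follow from Theorem \ref{thm:upper}. For (c), note that $n^{1/(2T)}\le\sqrt{\ln n}$ for the value of $T$ in Algorithm \ref{alg}. The lower bounds are Theorems \ref{thm:few} and \ref{thm:many} below.
\pfend

\section{Worst-Case Data}\label{sec:lower}
All lower bounds in this section hold for every run, so they do not depend on how ties are broken.

\subsection*{Few Rounds}
\begin{lemma}\label{lem:keep}
Suppose $AA'\succeq h^2I$ with $h>0$, and a vector occurs $N>h^{-2}$ times among the columns of $X$. Then every solution of (\ref{eq:lrr}) reproduces all these columns exactly.
\end{lemma}
\pf In Lemma \ref{lem:kkt} we have $\|Y\|\le1/h$. The $N$ columns share one dual vector $y$, and $\sqrt N\|y\|\le\|Y\|$. So $\|y\|<1$, and their residuals vanish by part (a).
\pfend

\begin{theorem}\label{thm:few}
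Let $T\ge1$ and $q\ge2$ be integers.
\begin{enumerate}
\item[(a)] If $n\ge(q+1)^{2T}$, then $R_T(n)\ge\dfrac{q}{T+(T+1)/q}\ge\dfrac q{2T}$.
\item[(b)] If $n\ge3q^{2T+1}$, then $R_T^=(n)\ge\dfrac{q+1}{2T+3}$.
\end{enumerate}
\end{theorem}
\pf Both examples consist of levels $i=0,\dots,T$. Every vector of level $i$ occurs $q^{2i}$ times. For $i<T$, the submatrix $X_i$ of level $i$ will satisfy
\begin{equation}\label{eq:level}
X_iX_i'\succ q^{-2i-2}I .
\end{equation}
If $D_i$ reproduces level $i$, then $D_iD_i'\succeq X_iX_i'$, so $D_{i+1}$ reproduces level $i+1$ by Lemma \ref{lem:keep}. By induction, $D_T$ reproduces level $T$.

(a) Let $X$ be a single row. Its entries at level $i<T$ are $(1+1/q)q^{-2i-1}$, and those at level $T$ are $q^{-2T-2}$. There are at most $(q+1)^{2T}$ entries, and (\ref{eq:level}) holds. So $\rank(D_T)=1$, whereas $\OPT\le\|X\|_{2,1}=(T+(T+1)/q)/q$.

(b) Let $u_0,\dots,u_q$ be the standard basis of $\mathbb R^{q+1}$, and let $\eta_i=q^{-2i-1}$. Level $i$ consists of the copies of the $2q$ unit vectors
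\[
\sqrt{1-\eta_i^2}\,u_0\pm\eta_iu_l,\qquad l=1,\dots,q .
\]
There are at most $3q^{2T+1}$ columns. The matrix $X_iX_i'$ is diagonal with smallest entry $2q^{-2i-2}$. So (\ref{eq:level}) holds and $\rank(D_T)=q+1$. Projecting the data onto the line through $u_0$ costs $1+2(T+1)$.
\pfend

\subsection*{Tuning the Parameter}
One may hope to do better by solving (\ref{eq:lrr}) with a parameter $\kappa$ different from the parameter $\lambda=1$ of the cost. The ratio remains polynomial.

\begin{theorem}
Let $s\ge2$ be an integer.
\begin{enumerate}
\item[(a)] For each fixed $T$ there are data with $O(s^{4T+1})$ columns and $\OPT\le2T+1$ such that $T$ rounds with any parameter $\kappa>0$ give $\cost(D_T)\ge s$.
\item[(b)] There are data with $2s+1$ columns and $\OPT\le2$ such that the corrected data of RSI have cost at least $s$, for any parameter $\kappa>0$.
\end{enumerate}
\end{theorem}
\pf Suppose $A$ and $X$ are block diagonal with the same partition of the rows. Deleting the off-diagonal blocks of $Z$ does not increase $\|Z\|_*$. It strictly decreases the noise term unless $AZ$ is block diagonal. So (\ref{eq:lrr}) can be solved block by block. In both examples the first block is the scalar $s$. For $\kappa<1/s$ in (a), and for $\kappa<1$ in (b), this block is corrected to zero, which costs $s$.

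(a) Add $s$ blocks equal to $sx$, where $x$ is the row of Theorem \ref{thm:few}(a) with $q=s^2$. Keeping only the first block costs at most $1+s^2\cdot2T/q=2T+1$. For $\kappa\ge1/s$, each added block behaves like the data $\kappa sx$ with parameter $1$. These data satisfy (\ref{eq:level}), so $\rank(D_T)\ge s$.

(b) Add $s$ blocks equal to the row $(\eta,\eta)$ with $\eta=1/(2s)$. Keeping only the first block costs $2$. For $\kappa\ge1$ none of the added blocks is corrected to zero, since $\sqrt2\eta<2\kappa\eta$. So the rank is at least $s$.
\pfend

\subsection*{Many Rounds}
When there are many rounds, the loss moves from the rank to the noise term.

\begin{theorem}\label{thm:many}
There is $c_1>0$ such that $R_T(n)\ge c_1(\log n/\log\log n)^2$ for all large $n$ and all $T\ge1$.
\end{theorem}

We construct data that lie on a line, apart from noise of total size less than $1$. The noise makes the dictionary extremely ill conditioned. Each group of data is then represented through the preceding group, and loses one more coordinate in every round. In the end the line is erased.

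Let $K$ be a large integer, $\gamma=10^{-4}$ and $\eps=K^{-C}$, where $C\ge4$ is a large absolute integer. Define $f\in\mathbb R^K$ and the weights $\mu_j$ by
\[
f_l=\sqrt{2(K-l)+1},\qquad \mu_j=\frac{\gamma}{(1+\dist(j,[2K,3K]))^2}\quad(1\le j\le5K).
\]
The tails of $f$ have length $\tau_l=(\sum_{i\ge l}f_i^2)^{1/2}=K-l+1$. Thus $\|f\|=K$ and $f_l^2/\tau_l\le2$. Also $\mu_{j+1}/\mu_j\in[1/4,4]$.

Let $f^{(j)}$ be $f$ with the entries $l>j$ set to zero, so that $f^{(j)}=f$ for $j\ge K$. The matrix $X$ has $5K$ groups of columns:
\[
\mbox{group $j$ consists of $\eps^{-2j}$ copies of }\mu_j\eps^{2j}f^{(j)} .
\]
It has at most $2\eps^{-10K}$ columns. The $(2,1)$-norm of group $j$ is $\mu_j\|f^{(j)}\|$. Hence the groups $j<K$ have total norm at most $\gamma$, and so do the groups $j>4K$. The groups $2K\le j\le3K$ have total norm $\gamma K(K+1)$. Setting the groups $j<K$ to zero leaves a matrix of rank one, so $\OPT\le2$.

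Below, $O^*(x)$ denotes a quantity bounded in norm by $K^cx$, where $c$ is an absolute constant independent of $C$ and of the round. The symbol is used finitely many times. So we may choose $C$ and then $K$ so large that each term $O^*(\eps)$ is as small as required. For matrices with at most $5K$ rows and columns, entrywise bounds and norm bounds of this type are equivalent.

The next lemma is a standard fact about graded matrices (compare \cite{dv}).

\begin{lemma}\label{lem:graded}
Let $0<\alpha_{l+1}\le4\eps\alpha_l$ for $1\le l<K$. Let $B=\diag(\alpha)H$, where $H$ has $K$ rows and $K$ singular values in $[1/2,2]$. Then $BB'=U\diag(a)^2U'$ with $a_l\in[\alpha_l/2,2\alpha_l]$, for an orthogonal $U$ with $\|U-I\|\le K\eps$.
\end{lemma}
\pf We have $\frac14\diag(\alpha)^2\preceq BB'\preceq4\diag(\alpha)^2$, which locates the singular values $a_l$. Let $v$ be a unit eigenvector for $a_l^2$ with $v_l\ge0$. From $v'BB'v=a_l^2$ we get $|v_i|\le4\alpha_l/\alpha_i$. From $v'(BB')^{-1}v=a_l^{-2}$ we get $|v_i|\le4\alpha_i/\alpha_l$. So $|v_i|\le4(4\eps)^{|i-l|}$, and $\|v-u_l\|^2\le2\sum_{i\ne l}v_i^2\le1200\eps^2$. Hence $\|U-I\|_F\le35\sqrt K\eps\le K\eps$.
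\pfend

We now follow the run. Put $\alpha_l(s)=\mu_{l+s}f_l\,\eps^{l+s}$, and note that $\alpha_{l+1}(s)\le4\eps\alpha_l(s)$.

\begin{lemma}\label{lem:track}
For $0\le s\le4K$, every run has $D_sD_s'=U\diag(a)^2U'$, where $U$ is orthogonal,
\[
\alpha_l(s)/2\le a_l\le2\alpha_l(s)\qquad\mbox{and}\qquad\|U-I\|\le(s+1)K\eps .
\]
\end{lemma}
\pf By Lemma \ref{lem:kkt}, the matrices $D_s$, $E_s$ and $Y$ have equal columns within each group. For such a matrix $B$, let $\tilde B$ be the $K\times5K$ matrix whose $j$-th column is $\eps^{-j}$ times the common column of group $j$. Then $B=\tilde BQ$ for a fixed matrix $Q$ with orthonormal rows. In this proof $y_j$ and $e_j$ denote the common columns of group $j$. Let $S_s$ be the $K\times5K$ matrix with ones at the positions $(l,l+s)$ and zeros elsewhere.

We have $\tilde X=\diag(\alpha(0))(S_0+O^*(\eps))$. So Lemma \ref{lem:graded} settles the case $s=0$.

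Assume the statement for some $s<4K$. Multiply all data by $U'$, and put $\Delta=\diag(a)$. In these coordinates $D_s=\Delta V'$, where $V$ has orthonormal columns, and
\begin{equation}\label{eq:X}
\tilde X_{lj}=\mu_j\eps^j\big(f^{(j)}_l+O^*(\eps)\big).
\end{equation}
Let $Y$ be the dual matrix of round $s+1$, and let $E=E_{s+1}$. Put
\[
W=\Delta^{-1}\tilde D_{s+1},\qquad G=\Delta\tilde Y,\qquad M=(W'W)^{1/2}.
\]
By Lemma \ref{lem:kkt}(b), the columns of $Z_{s+1}$ lie in the range of $V$. So $Z_{s+1}=VWQ$, while $D_s'Y=VGQ$. Hence
\begin{equation}\label{eq:red}
\|G\|\le1,\qquad W=GM,\qquad M=W'G ,
\end{equation}
and $W$ minimizes
\[
\phi(W)=\|W\|_*+\sum_j\eps^{-j}\|(\tilde X-\Delta W)u_j\|
\]
over all $K\times5K$ matrices. Call $\delta=j-l-s$ the \emph{offset} of the position $(l,j)$. Note that $a_l=O^*(\eps^{l+s})$ and $1/a_l=O^*(\eps^{-l-s})$.

We use the following observation twice. Let $j=l+s$ and $\|y\|\le1$. If $j\ge K$, assume also that $y=v/\|v\|$, where $v_i=\mu_j\eps^j(f_i+O^*(\eps))$ for all $i\ge l$. Then the $l$-th entry of $y$ satisfies
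\begin{equation}\label{eq:obs}
a_l\eps^{-j}|u_l'y|\le8\gamma .
\end{equation}
Indeed, the left side is at most $2\mu_jf_l|u_l'y|$. For $j<K$ this is at most $2\gamma K^{-2}\sqrt{2K}$. For $j\ge K$ we have $|u_l'y|\le2f_l/\tau_l$, so it is at most $4\mu_jf_l^2/\tau_l\le8\gamma$.

\smallskip\noindent\emph{Step 1: $W=O^*(\eps)$.}
Let $W^0$ agree with $\Delta^{-1}\tilde X$ at offsets $\delta\ge1$ and vanish elsewhere. Then $\|W^0\|_*=O^*(\eps)$. The residual $\tilde X-\Delta W^0$ is the restriction of $\tilde X$ to offsets $\delta\le0$. Let $y^0_j$ be its normalized $j$-th column, or $0$ if that column vanishes. Let $G^0$ have the columns $\eps^{-j}\Delta y_j^0$.

The entries of $G^0$ vanish for $\delta\ge1$ and are $O^*(\eps)$ for $\delta\le-1$. For $\delta=0$ they are at most $8\gamma$ in absolute value, by (\ref{eq:X}) and (\ref{eq:obs}). So $\|G^0\|\le1/2$. Bounding each norm in the sum in $\phi(W)$ from below by an inner product with $y_j^0$, we get
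\[
\phi(W)\ge\|W\|_*+\big(\phi(W^0)-\|W^0\|_*\big)-\langle G^0,W\rangle .
\]
As $\phi(W)\le\phi(W^0)$, it follows that $\|W\|_*\le2\|W^0\|_*=O^*(\eps)$.

\smallskip\noindent\emph{Step 2: the entries of $G$.}
We have $G_{lj}=a_l\eps^{-j}u_l'y_j$ with $\|y_j\|\le1$. So $G_{lj}=O^*(\eps)$ for $\delta\le-1$.

Let $\delta=0$. If $j\ge K$, then for $i\ge l$ Step 1 gives $a_iW_{ij}=O^*(\eps^{j+1})$. Thus
\[
\tilde E_{ij}=\tilde X_{ij}-a_iW_{ij}=\mu_j\eps^j(f_i+O^*(\eps)) .
\]
In particular $e_j\neq0$ and $y_j=e_j/\|e_j\|$. So (\ref{eq:obs}) applies whether or not $j\ge K$, and $|G_{lj}|\le8\gamma$.

\smallskip\noindent\emph{Step 3: the entries of $W$ at offsets $\delta\ge1$.}
Comparing with $Z=0$ gives $\|E\|_{2,1}\le\|X\|_{2,1}=O^*(1)$. So $\|e_j\|=O^*(\eps^{2j})$. Since $e_j=\|e_j\|y_j$ and $|G_{lj}|\le1$,
\[
W_{lj}=\frac{\tilde X_{lj}}{a_l}-\frac{\|e_j\|G_{lj}}{a_l^2}=\frac{\tilde X_{lj}}{a_l}+O^*(\eps^{2\delta}).
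\]
Hence $W_{lj}=O^*(\eps^2)$ for $\delta\ge2$. For $\delta=1$ we get $W_{lj}=\beta_l+O^*(\eps^2)$, where
\[
\beta_l=\alpha_l(s+1)/a_l\in[\eps/8,8\eps].
\]

\smallskip\noindent\emph{Step 4: the entries of $W$ at offsets $\delta\le0$.}
Let $\omega=\|W\|=\|M\|=O^*(\eps)$. In this step we call terms $O^*(\eps^2)$ negligible, and state bounds up to such terms.

By (\ref{eq:red}), $M_{ij}=\sum_lW_{li}G_{lj}$. By Steps 1--3, a summand is negligible unless $i\le l+s+1$ and $j\ge l+s$. So $M_{ij}$ is negligible for $i\ge j+2$. For $i=j+1$ only $l=j-s$ can contribute, and $|M_{j+1,j}|\le8\gamma\omega$.

Next, $W_{lj}=\sum_iG_{li}M_{ij}$. Here a summand is negligible unless $l+s\le i\le j+1$. So $W_{lj}$ is negligible for $\delta\le-2$. For $\delta=-1$ only $i=l+s$ contributes, and $|W_{lj}|\le8\gamma\omega$. For $\delta=0$ the terms $i=j$ and $i=j+1$ give $|W_{lj}|\le16\gamma\omega$.

\smallskip
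A matrix supported on one offset has spectral norm equal to its largest absolute entry. Therefore
\[
W=\diag(\beta)S_{s+1}+W_1,\qquad\|W_1\|\le24\gamma\omega+O^*(\eps^2).
\]
This gives $\omega\le8\eps+24\gamma\omega+O^*(\eps^2)$, so $\omega\le9\eps$. It follows that $\|\diag(\beta)^{-1}W_1\|\le1728\gamma+O^*(\eps)\le1/2$. Now
\[
\tilde D_{s+1}=\Delta W=\diag(\alpha(s+1))\big(S_{s+1}+\diag(\beta)^{-1}W_1\big),
\]
and Lemma \ref{lem:graded} applies. Let $U_1$ be the orthogonal matrix it provides. In the original coordinates the eigenvectors form $UU_1$, and $\|UU_1-I\|\le(s+2)K\eps$. This completes the induction.
\pfend

\pfof{Theorem \ref{thm:many}} Take the largest $K$ with $2K^{10CK}\le n$. Then $K=\Theta(\log n/\log\log n)$, and the matrix $X$ above has at most $n$ columns.

If $T<4K$, then $n\ge(K^C)^{2T}$. Theorem \ref{thm:few}(a) with $q=K^C-1$ gives $R_T(n)\ge(K^C-1)/(8K)\ge K^2$.

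Let $T\ge4K$. Lemma \ref{lem:track} gives $\|D_{4K}\|=O^*(\eps^{4K+1})$. We claim that $\|D_k\|\le\|D_{4K}\|$ for all $k\ge4K$. Let $J$ be the set of columns in the groups $j\le4K$, so that $|J|\le2\eps^{-8K}$. If the claim holds for $k$, then every $Z$ satisfies
\[
\|(D_kZ)_J\|_{2,1}\le|J|^{1/2}\|D_k\|\,\|Z\|_F\le\tfrac12\|Z\|_* .
\]
Comparing $Z_{k+1}$ with $0$, we obtain
\[
\tfrac12\|Z_{k+1}\|_*+\|X_J\|_{2,1}\le\|X\|_{2,1}\le\|X_J\|_{2,1}+\gamma .
\]
So $\|Z_{k+1}\|\le2\gamma<1$, and the claim holds for $k+1$.

Consequently $\|(D_T)_J\|_{2,1}\le|J|^{1/2}\sqrt K\|D_T\|\le1$, and
\[
\cost(D_T)\ge\|X_J\|_{2,1}-1\ge\gamma K(K+1)-1\ge\gamma K^2 .
\]
As $\OPT\le2$, we conclude that $R_T(n)\ge\gamma K^2/2$.
\pfend

\section{Conclusions}\label{sec:concl}
We have quantified the sense in which LRR approximates the clean dictionary model. The worst-case loss is about $\sqrt n$, and it remains polynomial if the data are normalized or the parameter is tuned. Using the corrected data as the dictionary provably helps: a fixed number $T$ of rounds gives the exponent $1/(2T)$, and the best number of rounds gives the ratio $(\log n)^{2+o(1)}$. The factor $\log\log n$ between the bounds in Theorem \ref{thm:main}(c) remains open. These results concern the objective of the model. We have not measured the effect of the extra rounds on segmentation accuracy.

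\end{document}
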